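# Particle filtering for the stochastic Lorenz 96 model with noisy observations at every site: error bounds uniform in time and dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for particle filters that are uniform in both time and dimension rely on weak interactions between the state variables. We remove this restriction for the stochastic Lorenz 96 system with nondegenerate additive noise and Gaussian observations of all slow variables. The forcing, the observation period and the known, positive noise levels are arbitrary. We run an independent nested particle filter on each tile of $k$ sites and $k$ observation times, with $e^{O(k^2)}$ particles and a time step of at most $1/k$. Averaged over a tile, the mean square distance to the exact filter mean of the whole system is $O(\sqrt{\log k/k}\,(1+k\varepsilon^2))$, uniformly in time and dimension. Here $\varepsilon^2$ is the least squares residual of the forecast closure, which is zero for a correct model. For a correctly specified one-scale model with linear closure, and a step of at most $k^{-2}$, the parameter particles also converge to the true parameters, again uniformly. The cost per observation is linear in the dimension.

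***Index Terms*—** Particle filtering, data assimilation, Bayesian parameter estimation, curse of dimensionality, localisation.

## 1. INTRODUCTION

Míguez, Crisan and Mariño [1] used a nested particle filter (NPF) to track a stochastic two-scale Lorenz 96 system while learning the parameters of a reduced forecast model. Their aim was a recursive method for very large chaotic systems and long data records. The theory of the NPF, however, concerns a fixed dimension [1, 2], and its time-uniform version assumes stability of the optimal filter [3]. Importance weights generally collapse as the dimension grows [4], and the dimension-dependent bounds for nested samplers in [5] concern static models.

Rebeschini and van Handel [6] showed that a localised particle filter can have an error independent of time and dimension. Their theorem needs weak interactions, from which they derive decay of correlations. Assumptions of the same kind underlie the extensions to smoothing and parameter learning [7, 8] and the recent analysis of localised ensemble Kalman filters [9]. They do not cover Lorenz 96 in its chaotic regime. Nor can they be dropped in general, since high dimensional filters can undergo phase transitions [10].

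We prove that no weak-interaction assumption is needed for the stochastic Lorenz 96 model when every slow variable is observed in Gaussian noise. Small independent NPFs approximate the optimal filter of the whole system, on average over each tile and up to the misfit of the closure (Theorem 1). For a correctly specified linear closure they also recover the parameters (Theorem 2). We assume no mixing, filter stability, small noise or identifiability.

The main mechanism is a comparison of two quantities. Cutting an arc of $k$ sites out of the ring costs $O(1)$ relative entropy per observation time, however strong the interactions are. One unit of predictive relative entropy costs at most $O(\sqrt{k\log k})$ in squared filtering error, which is negligible when shared among $k$ sites.

Several ingredients have precedents. Entropy arguments were used for translation-invariant filters in [10] and for local estimation with side information in [11]. The chain rule bound for Bayesian prediction is due to Barron [12]. Lemma 3 belongs to a line of results comparing Gaussian denoisers through their marginal densities [13–15], and what matters here is its dependence on the dimension. Weighing a boundary against the square root of a volume is the Imry–Ma idea [16]. Local energies of growing radius and the iteration in Section 5.1 come from the theory of infinite particle systems [17, 18].

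Section 2 describes the model and Section 3 the algorithm. Sections 4 and 5 treat the dynamic variables and the parameters, respectively, and Section 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1. Notation

We write $(\psi,\mu)=\int\psi\,d\mu$, $|\cdot|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy. The norm $\|\cdot\|_{BL}$ is dual to the 1-Lipschitz functions bounded by 1. An *arc* is a set of consecutive sites of the ring $\mathbb Z_J$. If $p,q$ are probability density functions (pdf's), $Y\sim p$ and $u=\log(p/q)$, then

$$E\,u^-(Y)\le1,\qquad \mathbb P\{u(Y)<-x\}\le e^{-x}.\tag{1}$$

### 2.2. Stochastic Lorenz 96 model

The signal has slow variables $Z_j$, $j\in\mathbb Z_J$, and fast variables $\bar Z_l$, $l\in\mathbb Z_{JL}$. In continuous time $\tau$,

$$\begin{aligned}
dZ_j&=\Big[Z_{j-1}(Z_{j+1}-Z_{j-2})-(1+a_*)Z_j+f_*-\gamma\sum_{l=jL}^{jL+L-1}\bar Z_l\Big]d\tau+\sigma\,dW_j,\\
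d\bar Z_l&=\Big[-\mathsf{cb}\,\bar Z_{l+1}(\bar Z_{l+2}-\bar Z_{l-1})-\mathsf c\bar Z_l+\frac{\mathsf cf_*}{\mathsf b}+\gamma Z_{\lfloor l/L\rfloor}\Big]d\tau+\bar\sigma\,d\bar W_l .
\end{aligned}\tag{2}$$

The Wiener processes are independent, $f_*,\gamma\in\mathbb R$, $a_*\ge0$ and $\mathsf b,\mathsf c,\sigma,\bar\sigma>0$. The case $a_*=0$ is the two-scale system discretised in [1]. The case $L=0$ is the one-scale system.

Let $\zeta_j\in\mathbb R^{L+1}$ collect $Z_j$ and its fast variables. The initial state is independent of the noise and, for some $\eta_0,C_0>0$, satisfies

$$E\exp\Big(\eta_0\sum_{j\in I}|\zeta_j(0)|^2\Big)\le C_0^{|I|}\quad\text{for every arc }I.\tag{3}$$

Bounded and i.i.d. Gaussian initial conditions qualify. For a period $h>0$ and $\sigma_y>0$, the observations are

$$Y_t=X_t+\sigma_yV_t,\qquad X_t=Z(th),\qquad t=1,2,\dots,$$

where the $V_t\sim\mathcal N(0,\mathbf I_J)$ are independent of each other and of the signal.

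### 2.3. Forecast model

As in [1], the particles follow a reduced model with parameter $\theta=(f,a_1,a_2)$ and drift

$$b_j^\theta(z)=z_{j-1}(z_{j+1}-z_{j-2})-z_j+f-a_1z_j-a_2z_j^2.$$

We use it on the small ring $\mathbb Z_k$, with $5\le k\le J$. One transition consists of $n_o$ Euler–Maruyama steps of size $\Delta=h/n_o$,

$$z\leftarrow z+\Delta\,b^\theta(z)+\sigma\sqrt\Delta\,U,\qquad U\sim\mathcal N(0,\mathbf I_k).\tag{4}$$

The prior $\mu_0$ is uniform on a compact box $\mathsf S\subset\mathbb R^3$, some of whose sides may be single points.

### 2.4. Problem statement

Let $\phi_t$ be the law of $X_t$ given $Y_{1:t}$ under the true model (2), and let $m_t$ be its mean. This filter knows the true parameters and uses the data from all sites and all past times. We want to approximate it recursively, without knowing the parameters, with a number of particles that depends on neither $J$ nor $t$.

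A *tile* consists of an arc $B$ of $k$ sites and the times $t_0+1,\dots,t_0+k$. Its *misfit* is

$$\varepsilon^2=\min_{\theta\in\mathsf S}\frac1{k^2h}\sum_{j\in B}\int_{t_0h}^{(t_0+k)h}E\Big[f_*-a_*Z_j-\gamma\sum_{l=jL}^{jL+L-1}\bar Z_l-(f-a_1Z_j-a_2Z_j^2)\Big]^2d\tau.\tag{5}$$

This is the population version of the least squares criterion used as a reference in [1], with the forcing also fitted. It vanishes if $L=0$ and $(f_*,a_*,0)\in\mathsf S$.

## 3. TILED NESTED PARTICLE FILTERING SCHEME

### 3.1. Standard nested particle filter

Let $\kappa_N$ be a Markov kernel on $\mathsf S$ with $\sup_{\theta'}\int|\theta-\theta'|^2\kappa_N(d\theta|\theta')\le c_\kappa^2/N$. The following is the NPF of [1, 2], started from a Gaussian law.

**Algorithm 1.** *The inputs are $y_1,\dots,y_k\in\mathbb R^k$. There are $N$ groups, each holding one parameter and $M$ states. For $s=1,\dots,k$:*

- *If $s=1$, draw $\theta_1^{(i)}\sim\mu_0$ and $x_1^{(i,m)}\sim\mathcal N(0,\mathbf I_k)$ independently. Otherwise, move each parameter with $\kappa_N$ to obtain $\theta_s^{(i)}$, and apply one forecast transition with this parameter to obtain the states $x_s^{(i,m)}$.*
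- *Compute $g_s^{(i,m)}=\mathcal N(y_s;x_s^{(i,m)},\sigma_y^2\mathbf I_k)$ and $\lambda_s^{(i)}=M^{-1}\sum_mg_s^{(i,m)}$.*
- *Output the probability measures $\hat\phi_s\propto\sum_{i,m}g_s^{(i,m)}\delta_{x_s^{(i,m)}}$ and $\hat\mu_s\propto\sum_i\lambda_s^{(i)}\delta_{\theta_s^{(i)}}$.*
- *Resample multinomially, first the states within each group with weights $g_s^{(i,m)}$, then the groups with weights $\lambda_s^{(i)}$.*

Let $\mathbb Q$ be the law of the model that this algorithm simulates. Under $\mathbb Q$ we have $\theta_1\sim\mu_0$, $x_1\sim\mathcal N(0,\mathbf I_k)$, jittered parameters, transitions (4) and Gaussian observations. Let $q$ be the pdf of its observations $y=y_{1:k}$. Put

$$\hat q(y)=\prod_{s=1}^k\frac1N\sum_i\lambda_s^{(i)},\qquad c_k=(2\pi\sigma_y^2)^{k^2/2}.$$

For fixed $y$ and $\psi:\mathsf S\to[0,1]$,

$$E\Big[\big(c_k\hat q(y)(\psi,\hat\mu_k)-c_kq(y)E_{\mathbb Q}[\psi(\theta_k)|y]\big)^2\Big]\le\frac kN.\tag{6}$$

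Indeed, the groups are the particles of a standard filter whose potentials $(2\pi\sigma_y^2)^{k/2}\lambda_s^{(i)}$ lie in $[0,1]$. Unbiasedness of the inner filter identifies its unnormalised target. The error is a sum of $k$ martingale differences, each of variance at most $1/N$ [19, Section 7.4].

### 3.2. Proposed algorithm

**Algorithm 2.** *Cover $\mathbb Z_J$ by $\lceil J/k\rceil$ arcs of $k$ sites. On each arc, run Algorithm 1 on the observations from that arc, and restart it after every $k$ observations. The state estimate $\hat x_s$ is the mean of $\hat\phi_s$, projected onto the ball with centre $y_s$ and radius $2\sigma_y\sqrt k$.*

The projection guards against the rare divergence of the Euler scheme. Each observation vector costs $O(JNMn_o)$ operations.

Below, constants denoted $C$ or $A$ may depend on the coefficients of (2) and on $L,\eta_0,C_0,h,\sigma_y,\mathsf S,c_\kappa$. They are uniform for $(f_*,a_*)$ in a compact set. They never depend on $J,t_0,B,k,\Delta,N$ or $M$.

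## 4. TRACKING OF THE DYNAMIC VARIABLES

Subscripts $B$ and $I$ denote restrictions of vectors and marginals of measures.

**Theorem 1.** *For the model of Section 2 there are constants $A,C$ such that the following holds for all $J\ge k\ge5$, every tile, every $M\ge1$ and every $N\ge e^{Ak^2}$.*

*(a) The state estimates satisfy*

$$\frac1{k^2}\sum_{s=1}^kE\,|\hat x_s-m_{t_0+s,B}|^2\le C\sqrt{\frac{\log k}k}\,\big(1+k\Delta+k\varepsilon^2\big).\tag{7}$$

*(b) For each $r\ge1$ there is a sequence $\omega_r(k)\to0$, depending only on $r$ and the model constants, with the following property. If $\Delta\le1/k$ and $\varepsilon^2\le1/k$, the average of $E\|\hat\phi_{s,I}-\phi_{t_0+s,I}\|_{BL}$ over $s\le k$ and over the arcs $I\subset B$ of $r$ sites is at most $\omega_r(k)$.*

The left side of (7) is also the excess mean square error per site over the optimal filter. For a correct model it can be made arbitrarily small by a choice of $k,\Delta,N$ that is independent of time and dimension. If all tiles have misfit at most a small number $\bar\varepsilon^2$, then $k\approx\bar\varepsilon^{-2}$ and $\Delta\le1/k$ give an excess of order $\bar\varepsilon\sqrt{\log(1/\bar\varepsilon)}$.

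The proof uses three lemmas.

### 4.1. Local moments

The usual energy identity controls only the total energy, which could in principle concentrate on a few sites. We first exclude this.

**Lemma 1.** *There are $\eta,C>0$ such that $E\exp(\eta\sum_{j\in I}|\zeta_j(\tau)|^2)\le C^{|I|}$ for all $J$, all $\tau\ge0$ and all arcs $I$.*

**Proof.** Let $\beta_j$ be the drift of $\zeta_j$. The terms in $\gamma$ cancel in $\zeta_j\cdot\beta_j$, so for some $c_0>0$,

$$\zeta_j\cdot\beta_j\le\Phi_j-\Phi_{j-1}-c_0|\zeta_j|^2+C,$$

where $\Phi_j=Z_{j-1}Z_jZ_{j+1}-\mathsf{cb}\,\bar Z_{l-1}\bar Z_l\bar Z_{l+1}$ with $l=(j+1)L$. The second term is absent if $L=0$. In particular,

$$|\Phi_j|\le C|\zeta_j||\zeta_{j+1}|\big(|\zeta_{j-1}|+|\zeta_{j+1}|+|\zeta_{j+2}|\big).\tag{8}$$

Let $d(j)$ be the distance from $j$ to a fixed site of $I$. For an integer $R$ and a number $\nu>0$, both chosen below, define for $n\ge1$

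$$w_n(j)=\min\Big\{1,\frac{(n-d(j))^+}R\Big\},\quad E_n=\sum_jw_n(j)|\zeta_j|^2,\quad v_n=e^{\eta E_n-\nu n},\quad H=\sum_{n\ge1}v_n.$$

Note that $\sum_jw_n(j)\le2n$ and

$$\delta_n:=E_{n+2}-E_n\ge\frac1R\sum_{n-R<d(j)\le n+1}|\zeta_j|^2 .$$

Fix $\eta\le\eta_0$ with $2\eta\max(\sigma,\bar\sigma)^2\le c_0$. If $\mathcal L$ is the generator of (2), summation by parts gives

$$\mathcal Lv_n\le\eta v_n\,[\,2F_n-c_0E_n+C_1n\,],\qquad F_n=\sum_j\big(w_n(j)-w_n(j+1)\big)\Phi_j,$$

with $C_1$ independent of $R$ and $\nu$.

In a nonzero term of $F_n$ the weight difference has size $1/R$, and one of the sites $j,j+1$ has $n-R<d\le n$. The corresponding factor in (8) is at most $\sqrt{R\delta_n}$. The other two factors belong to sites with $d\le n+1$, whose total energy is at most $E_n+R\delta_n$. Hence

$$|F_n|\le C\big(R^{-1/2}\delta_n^{1/2}E_n+R^{1/2}\delta_n^{3/2}\big).$$

We also have $E_n\le E_{n+2}$ and $v_n(\delta_n^{1/2}+\delta_n^{3/2})\le Cv_ne^{\eta\delta_n}=Ce^{2\nu}v_{n+2}$. Therefore

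$$\sum_n2v_n|F_n|\le C_2e^{2\nu}\sum_nv_n\big(R^{-1/2}E_n+R^{1/2}\big),$$

with $C_2$ independent of $R$ and $\nu$.

Take any $\nu>\max\{2\eta C_1/c_0,\,2\log C_0\}$, and then $R$ so large that $C_2e^{2\nu}R^{-1/2}\le c_0/2$. For a new constant $C_3$,

$$\mathcal LH+\eta H\le\eta\sum_nv_n\Big[C_1n+C_3-\frac{c_0}2E_n\Big]^+\le\eta\sum_n(C_1n+C_3)\,e^{2\eta(C_1n+C_3)/c_0-\nu n}\le C.\tag{9}$$

By (3), $EH(\zeta(0))\le C$. Itô's formula with localisation gives $\sup_\tau EH(\zeta(\tau))\le C$. Finally, $\sum_{j\in I}|\zeta_j|^2\le E_{|I|+R}$. ∎

### 4.2. The entropy cost of isolating a tile

Write $\mathsf X_s=X_{t_0+s,B}$ and $\mathsf Y_s=Y_{t_0+s,B}$, and let $\mathsf X=\mathsf X_{1:k}$ and $\mathsf Y=\mathsf Y_{1:k}$. Let $\mathcal O$ be the $\sigma$-field generated by the whole signal up to time $t_0h$, the paths of the sites outside $B$ up to time $(t_0+k)h$, and all observation noises outside the tile.

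**Lemma 2.** *If $N\ge e^{k^2}$ and $\mathbb Q_x$ is the law of $x_{1:k}$ under $\mathbb Q$, then*

$$E\,\mathrm{KL}\big(\mathrm{Law}(\mathsf X|\mathcal O)\,\|\,\mathbb Q_x\big)\le D:=Ck(1+k\Delta+k\varepsilon^2).$$

**Proof.** Shift time so that $t_0=0$, and let $\mathbb P$ be the law of $\zeta$ on $[0,kh]$. For a parameter sequence $\vartheta=\theta_{1:k}$, define a law $\mathbb R^\vartheta$ with the same initial distribution and diffusion coefficients, and the following drifts.

- The sites outside $B$ follow (2), with the variables in $B$ replaced by zero.
- The slow variables in $B$ have no drift on $[0,h]$. On $[(s-1)h,sh]$, $s\ge2$, they have the drift $b^{\theta_s}$ on $\mathbb Z_k$, frozen at the last point of the Euler grid.
- The fast variables in $B$ follow (2), with the variables outside $B$ replaced by zero.

This system does not explode. The Euler part is explicit, and the remaining quadratic terms still conserve energy. By Girsanov's theorem with localisation, $\mathrm{KL}(\mathbb P\|\mathbb R^\vartheta)$ is at most $C$ times the $\mathbb P$-expectation of the integrated squared difference of the drifts.

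By Lemma 1, each drift component has a bounded second moment. The interval $[0,h]$ thus contributes at most $Ck$. So do the at most eight sites adjacent to the two cuts, over the whole time interval. Let $\theta^\circ$ attain the minimum in (5). At the remaining sites of $B$, the slow drifts differ by the sum of three terms:

- the residual in (5);
- a discretisation error, of mean square at most $C\Delta$;
- a parameter error, of mean square at most $C|\theta_s-\theta^\circ|^2$.

All other drifts agree. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb R^\vartheta)\le C\Big(k+k^2\varepsilon^2+k^2\Delta+k\sum_s|\theta_s-\theta^\circ|^2\Big).$$

Let $\mathbb R^0$ be the mixture of the $\mathbb R^\vartheta$ under the $\mathbb Q$-law of $\vartheta$. Conditioning that law on $|\theta_1-\theta^\circ|\le k^{-1/2}$ costs relative entropy at most $C\log k$. Under the conditioned law,

$$E|\theta_s-\theta^\circ|^2\le2/k+2k^2c_\kappa^2/N\le C/k.$$

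The chain rule and data processing give $\mathrm{KL}(\mathbb P\|\mathbb R^0)\le Ck(1+k\Delta+k\varepsilon^2)$.

Now define $\mathbb R^1$ by

$$\frac{d\mathbb R^1}{d\mathbb R^0}=\frac{\mathcal N(\mathsf X_1;0,\mathbf I_k)}{\mathcal N(\mathsf X_1;Z_B(0),\sigma^2h\mathbf I_k)}.$$

This raises the relative entropy by at most $Ck+\frac12E|\mathsf X_1|^2\le Ck$. Under $\mathbb R^1$, the array $\mathsf X$ has law $\mathbb Q_x$ and is independent of $\zeta(0)$ and the outside paths. The chain rule therefore gives the asserted bound for the law of $\mathsf X$ given $\zeta(0)$ and the outside paths. By the Markov property, this is its law given $\mathcal O$. ∎

### 4.3. From prediction to filtering

**Lemma 3.** *Let $P,Q$ be arbitrary probability measures on $\mathbb R^k$, $k\ge2$. Let $p,q$ be the pdf's of their convolutions with $\mathcal N(0,\mathbf I_k)$, let $u=\log(p/q)$, and let $Y\sim p$. For a universal constant $C$,*

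$$E\min\{|\nabla u(Y)|^2,16k\}\le C\sqrt{k\log k}\,\big(1+E\min\{u^+(Y),k\}\big).$$

**Proof.** Let $\bar u$ be $u$ clipped to $[-k,k]$, and put $K=E\bar u^+(Y)$. Almost everywhere,

$$p|\nabla u|^2\,1_{\{|u|<k\}}=\nabla\bar u\cdot\nabla p-\nabla(e^{\bar u})\cdot\nabla q.$$

Multiply by an expanding smooth cutoff and integrate by parts. The cutoff terms vanish in the limit, because $\bar u$ is bounded and the first two derivatives of $p$ and $q$ are integrable.

Write $Y=X+V$ and $Y'=X'+V'$, where $X\sim P$, $X'\sim Q$, and $V,V'$ are independent standard Gaussian noises. The Laplacian of the standard Gaussian pdf at $v$ is $|v|^2-k$ times that pdf. With $\Xi=|V|^2-k$ and $\Xi'=|V'|^2-k$, we obtain

$$E\big[|\nabla u(Y)|^2;\,|u(Y)|<k\big]=-E[\bar u(Y)\,\Xi]+E[e^{\bar u(Y')}\,\Xi'].\tag{10}$$

The chi-square tail bound gives $\mathbb P\{|\Xi|>\varrho\}\le2k^{-3}$ for some $\varrho\le C\sqrt{k\log k}$, and $E\Xi^2=2k$. By (1) and Cauchy–Schwarz,

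$$|E[\bar u(Y)\Xi]|\le\varrho\,E|\bar u(Y)|+kE[|\Xi|;|\Xi|>\varrho]\le\varrho(K+1)+2.$$

For the second term of (10), use $wx\le w\log w+e^x$ with $w=e^{\bar u(Y')}$ and $x=\Xi'/(4\sqrt k)$. Then $Ee^x\le e^{1/8}$, and $E[w\log w]\le\int qe^{\bar u}\bar u^+\le\int p\,\bar u^+=K$. So this term is at most $4\sqrt k\,(K+2)$.

Finally, $16k\,\mathbb P\{|u(Y)|\ge k\}\le16E|\bar u(Y)|\le16(K+1)$. ∎

### 4.4. Proof of Theorem 1

In this subsection we measure states in units of $\sigma_y$, so that $\sigma_y=1$. Let $\mathcal G_s$ be generated by $\mathcal O$, $\mathsf Y_{1:s-1}$ and the random numbers of the algorithm. These random numbers are independent of the signal and the data. Put

$$P_s=\mathrm{Law}(\mathsf X_s|\mathcal G_s),\qquad Q_s=\frac1{NM}\sum_{i,m}\delta_{x_s^{(i,m)}}.$$

Both are $\mathcal G_s$-measurable. Define $p_s,q_s,u_s$ from them as in Lemma 3. The product of the $q_s(\mathsf Y_s)$ is $\hat q(\mathsf Y)$, and the product of the $p_s(\mathsf Y_s)$ is the conditional pdf $p(\mathsf Y|\mathcal O)$. Thus

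$$\sum_{s=1}^ku_s(\mathsf Y_s)=\Upsilon+\log\frac{q(\mathsf Y)}{\hat q(\mathsf Y)},\qquad \Upsilon=\log\frac{p(\mathsf Y|\mathcal O)}{q(\mathsf Y)}.\tag{11}$$

Lemma 2, data processing and (1) give $E\Upsilon^+\le D+1$.

*Monte Carlo error.* We use three bounds.

- By Lemma 1, $|\mathsf Y|^2\le A_0k^2$ outside an event of probability $Cke^{-k}$, for a suitable $A_0$.
- By (1), $c_kp(\mathsf Y|\mathcal O)\ge e^{-k^2-|\mathsf Y|^2/2}$ outside an event of probability $e^{-k^2}$.
- By Markov's inequality, $\mathbb P\{\Upsilon>k^2\}\le(D+1)/k^2$.

With $A_1=2+A_0/2$, they give

$$\mathbb P\{c_kq(\mathsf Y)<e^{-A_1k^2}\}\le CD/k^2.\tag{12}$$

Take $A=2A_1+1$. Then (6) and Chebyshev's inequality show that $\mathbb P\{\hat q(\mathsf Y)<q(\mathsf Y)/2\}\le CD/k^2$.

On this exceptional event we use $\sum_s\min\{u_s^+,k\}\le k^2$. On its complement, (11) gives $\sum_su_s^+\le\Upsilon^++\log2+\sum_su_s^-$. By (1), it follows that $\sum_sE\min\{u_s^+(\mathsf Y_s),k\}\le CD$. Applying Lemma 3 conditionally on $\mathcal G_s$ yields

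$$\sum_{s=1}^kE\min\{|\nabla u_s(\mathsf Y_s)|^2,16k\}\le C\sqrt{k\log k}\;D.\tag{13}$$

*Part (a).* Differentiating the Gaussian convolution shows that

$$m_s^{\mathcal O}:=E[\mathsf X_s|\mathcal G_s,\mathsf Y_s]=\mathsf Y_s+\nabla\log p_s(\mathsf Y_s).$$

Likewise, the mean of $\hat\phi_s$ is $\mathsf Y_s+\nabla\log q_s(\mathsf Y_s)$. The projection $\Pi$ in Algorithm 2 is a contraction onto a ball of diameter $4\sqrt k$, so

$$|\hat x_s-\Pi m_s^{\mathcal O}|^2\le\min\{|\nabla u_s(\mathsf Y_s)|^2,16k\}.$$

By Jensen's inequality, $E|\Pi m_s^{\mathcal O}-m_s^{\mathcal O}|^2\le E[((|V|-2\sqrt k)^+)^2]\le1$, where $V\sim\mathcal N(0,\mathbf I_k)$. Hence (13) proves (7) with $m_s^{\mathcal O}$ in place of $m_{t_0+s,B}$.

Let $\mathcal F_s$ be generated by $Y_{1:t_0+s}$ and the random numbers of the algorithm. It is contained in $\sigma(\mathcal G_s,\mathsf Y_s)$, so $E[m_s^{\mathcal O}|\mathcal F_s]=m_{t_0+s,B}$. Since $\hat x_s$ is $\mathcal F_s$-measurable, conditional Jensen gives (7).

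*Part (b).* Consider any sequence of admissible instances with $k\to\infty$, and choose $s$ and $I$ uniformly at random. By (13), $\nabla_Iu_s(\mathsf Y_s)\to0$ in probability. Also $E|\nabla_I\log p_s(\mathsf Y_s)|^2\le r$.

Fix $\lambda\in\mathbb R^r$, viewed as a vector supported on $I$. The conditional law of $\mathsf Y_s+\lambda$ has a density with respect to that of $\mathsf Y_s$, with second moment at most $e^{|\lambda|^2}$. Consequently, $\nabla_Iu_s(\mathsf Y_s+\lambda)\to0$ in probability and $\nabla_I\log p_s(\mathsf Y_s+\lambda)$ is tight.

Let $\pi$ and $\hat\pi$ be the posterior laws of $(x-\mathsf Y_s)_I$ for the priors $P_s$ and $Q_s$. The log-Laplace transform of $\pi$ is

$$\Lambda(\lambda)=|\lambda|^2/2+\log p_s(\mathsf Y_s+\lambda)-\log p_s(\mathsf Y_s),$$

and the same formula with $q_s$ gives the transform $\hat\Lambda$ of $\hat\pi$. For every $\lambda$, both gradients are therefore tight, and their difference tends to zero in probability.

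By convexity, $\Lambda(\lambda)\le\lambda\cdot\nabla\Lambda(\lambda)$, and similarly for $\hat\Lambda$. So all exponential moments of $\pi$ and $\hat\pi$ are tight, and $(\pi,\hat\pi)$ is a tight pair of random measures. In any limit in law, the two log-Laplace transforms are finite and have equal gradients at all rational points, so the two measures coincide. Hence $E\|\pi-\hat\pi\|_{BL}\to0$. Conditional Jensen given $\mathcal F_s$ replaces the posterior of $P_s$ by $\phi_{t_0+s}$. As the sequence of instances was arbitrary, the convergence is uniform. ∎

## 5. ESTIMATION OF THE PARAMETERS

Accurate tracking does not by itself identify the parameters, since two different drifts might produce the same law at the observation times. For linear closures we show that this cannot happen, whatever the period $h$.

**Theorem 2.** *Let $L=0$, $\mathsf S=[f^-,f^+]\times[0,a^+]\times\{0\}$ and $\theta_*=(f_*,a_*,0)\in\mathsf S$. There is a sequence $\omega(k)\to0$ such that*

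$$E\int|\theta-\theta_*|\,\hat\mu_k(d\theta)\le\omega(k)$$

*for all $\theta_*\in\mathsf S$, all $J\ge k$, every tile, $\Delta\le k^{-2}$, $N\ge e^{Ak^2}$ and $M\ge1$. If $\theta_*$ is drawn from $\mu_0$ and $\mu_t$ is its exact posterior given $Y_{1:t}$, then the expected 1-Wasserstein distance between $\hat\mu_k$ and $\mu_t$ is at most $\omega(k)$ for every $t\ge t_0+k$.*

The proof passes to the infinite lattice. Throughout this section, $L=0$ and $\mathsf S$ is as in the theorem.

### 5.1. The infinite system

Consider $dZ_j=b_j^\theta(Z)d\tau+\sigma dW_j$, $j\in\mathbb Z$, on a bounded time interval. Call a solution *tame* if $\sup_\tau|Z_j(\tau)|=o(|j|)$. Let $\mathbb X$ be the set of sequences with

$$\|x\|_*^2=\sup_n\frac1{2n+1}\sum_{|j|\le n}x_j^2<\infty.$$

*Uniqueness.* Let $Z,\tilde Z$ be solutions with the same parameter and noise. On the sites $|j|\le2n$, let $e_n$ be their largest initial difference, and let $K_n$ be one plus their largest absolute value. The largest difference $d_n(\tau)$ on these sites satisfies $d_n(\tau)\le e_n+CK_{n+1}\int_0^\tau d_{n+1}$. Iteration gives

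$$\sup_\tau|Z_0-\tilde Z_0|\le\sum_{i<n}e_i\frac{(CK_i)^i}{i!}+2K_n\frac{(CK_n)^n}{n!},\tag{14}$$

and likewise at every other site. The last term tends to zero if $K_n=o(n)$. So a tame solution is determined, as an adapted measurable function, by its initial point and its driving paths.

*Existence and stability.* For $x\in\mathbb X$, solve the equation on the ring $\{-m,\dots,m\}$, starting from $x$. In Lemma 1, centre $H$ at 0 and take $\nu$ large in terms of $\|x\|_*$. Then $H(x)\le C$, and (9) gives $\mathbb P\{\sup_\tau H>y\}\le C/y$. Hence there is a random variable $\Gamma\ge0$ such that

$$\sup_\tau\sum_{|j|\le n}Z_j^2\le C(n+\Gamma)\quad(n\ge1),\qquad\mathbb P\{\Gamma>y\}\le Ce^{-y}.\tag{15}$$

The constants depend on a bound for $\|x\|_*$, but not on $m$. By (14), the ring solutions are Cauchy in probability at each site as $m\to\infty$. Their limit satisfies (15), so it is a tame solution that stays in $\mathbb X$. This defines a Markov semigroup $T^\theta_\tau$ on $\mathbb X$. The bound (15) also holds when $\theta$ is piecewise constant in time.

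For two solutions obeying (15), with $\Gamma$ the larger of their two variables, (14) gives

$$\sup_\tau|Z_0-\tilde Z_0|\le Ce^{C\sqrt\Gamma}\sum_{i\ge0}2^{-i}e_i.\tag{16}$$

The random factor has moments of all orders.

*Local shifts.* Let $Z$ be a tame solution on $[0,h]$, driven by Wiener processes independent of $Z(0)$, and let $v$ have finite support. Then $Z(\tau)+\tau v/h$ is a tame solution with the same initial point. It is driven by $W+\int\alpha\,d\tau$, where $\alpha$ is continuous, adapted and supported on finitely many sites. Girsanov's theorem with localisation and uniqueness give

$$\mathrm{Law}(Z(h)+v)\ll\mathrm{Law}(Z(h)).\tag{17}$$

**Lemma 4.** *Let $\rho$ be a probability measure on $\mathbb X$ whose translates by finitely supported vectors are absolutely continuous with respect to $\rho$. If $\theta,\theta'\in\mathsf S$ and $T_h^\theta(x,\cdot)=T_h^{\theta'}(x,\cdot)$ for $\rho$-almost every $x$, then $\theta=\theta'$.*

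**Proof.** Write $T=T^\theta$ and $T'=T^{\theta'}$. There is an $x^\circ\in\mathbb X$ such that the two kernels agree at $x^\circ+v$ for all finitely supported rational $v$. Every $x\in\mathbb X$ is a coordinatewise limit of such points with bounded $\|\cdot\|_*$. By (16), $T_h=T'_h$ on all of $\mathbb X$. Therefore

$$T_\tau T'_h=T_hT_\tau,\qquad T'_\tau T'_h=T_hT'_\tau.\tag{18}$$

We have $b_j^\theta(z)-b_j^{\theta'}(z)=\varphi(z_j)$, where $\varphi(z)=(f-f')-(a_1-a_1')z$. Fix $c\in\mathbb R$ and a small $\tau>0$, and drive two solutions with the same noise.

- The first starts at the constant sequence $c$. It uses $\theta$ until time $\tau$ and $\theta'$ afterwards.
- The second starts at the constant sequence $c+\tau\varphi(c)$ and always uses $\theta'$.

On $[0,\tau]$, all their coordinates are within $O(\sqrt\tau)$ of $c$ in every $L^p$. At time $\tau$, the integrated difference of the drifts thus cancels the initial difference up to $O(\tau^{3/2})$ in $L^p$, uniformly over the sites. By (16), the difference at site 0 and time $\tau+h$ is also $O(\tau^{3/2})$.

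Let $g$ be a quadratic polynomial. Put $G(c)=E_c\,g(Z_0(h))$, where $E_c$ refers to the solution with parameter $\theta$ started at the constant $c$. By (18), the expectations of $g$ at site 0 and time $\tau+h$ for the two solutions are $T_hT_\tau g$ and $T_hT'_\tau g$, evaluated at their respective initial points. They differ by $o(\tau)$. Expanding both by Itô's formula, and using the continuity in $c$ given by (16), we find

$$G(c+\tau\varphi(c))-G(c)=\tau\,E_c\big[\varphi(Z_0(h))\,g'(Z_0(h))\big]+o(\tau).\tag{19}$$

If $a_1\ne a_1'$, let $c$ be the zero of $\varphi$ and take $g(z)=(z-c)^2$. Then (19) forces $Z_0(h)=c$ almost surely, which contradicts (17).

If $a_1=a_1'$ and, say, $f>f'$, take $g(z)=z$. By (19), the continuous function $G$ has right derivative 1 everywhere, so $G(c)=c+G(0)$. On the other hand, translation invariance cancels the energy flux, and

$$\frac d{d\tau}E_cZ_0^2=-2(1+a_1)E_cZ_0^2+2fE_cZ_0+\sigma^2\le-E_cZ_0^2+f^2+\sigma^2.$$

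Thus $G(c)^2\le e^{-h}c^2+f^2+\sigma^2$, a contradiction for large $c$. ∎

### 5.2. Proof of Theorem 2

Suppose that the first claim fails along a sequence of instances with $k\to\infty$. Constants may now depend on this sequence. Note that $D\le Ck$.

*Step 1: two explanations of the same data.* Given $\mathsf Y$, draw a realisation of $\mathbb Q$ conditioned on its observations being $\mathsf Y$. It consists of parameters $\theta_{1:k}$, an interpolated Euler path $Z'$, its driving Wiener paths $W'$ and observation noises $V'$. Its law has density $p(\mathsf Y)/q(\mathsf Y)$ with respect to $\mathbb Q$, where $p$ is the true pdf of $\mathsf Y$. By Lemma 2 and (1), $E\log^+(p/q)(\mathsf Y)\le Ck$.

By (6) and (12), $E\int|\theta-\theta_*|\,\hat\mu_k(d\theta)=E|\theta_k-\theta_*|+o(1)$. Hence $\mathbb P\{|\theta_k-\theta_*|>\delta\}\ge\delta$ for some $\delta>0$ and all large $k$ in the sequence. Cover $\mathsf S$ by $O(k^2)$ balls of radius $1/k$. There is then a deterministic $\theta'_{(k)}\in\mathsf S$, at distance at least $\delta-1/k$ from $\theta_*$, such that

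$$\mathcal E=\big\{|\theta_k-\theta'_{(k)}|\le1/k,\ \log(p/q)(\mathsf Y)\le Ck\big\}$$

has probability at least $1/(Ck^2)$. Along a subsequence, $\theta_*\to\theta$ and $\theta'_{(k)}\to\theta'\ne\theta$.

From now on we work under $\mathbb P(\cdot|\mathcal E)$. The true system has density at most $Ck^2$ with respect to its original law. The primed system has density at most $e^{Ck}$ with respect to $\mathbb Q$. Events of original probability $e^{-\Omega(k^2)}$ therefore remain negligible. In particular, with probability tending to one, the total jitter is at most $1/k$, and both arrays of observation noise in the tile have squared norm at most $2k^2$. Moreover, Lemma 1 and Jensen's inequality give

$$E\Big[\sum_{j\in I}Z_j(\tau)^2\,\Big|\,\mathcal E\Big]\le Ck\quad\text{for all $\tau$ and all arcs with }|I|\le k+4.\tag{20}$$

*Step 2: locally, the noises are unchanged.* Measure time from $t_0h$. Choose $s$ uniformly in $\{2,\dots,k-1\}$, and consider the window $[(s-1)h,(s+1)h]$. In either system, take the Wiener increments on $B$ in this window together with the observation noises on $B$ at steps $s$ and $s+1$.

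Each system has relative entropy $O(k)$ with respect to its own model. By the chain rule, the law of these noises given the past of that system has expected relative entropy $O(1)$ with respect to the standard product law. Relative entropy with respect to a product law is superadditive. So on $r$ consecutive sites at a uniformly random position, it is $O(r/k)$.

*Step 3: tightness.* The two systems produce the same observations. By Step 1, $k^{-1}|Z'((s-1)h)|^2$ is therefore tight. One Euler step increases $|z|^2$ by at most

$$2\Delta\,z\cdot b(z)+2\Delta^2|b(z)|^2+2\sigma^2\Delta|U|^2+2\sigma\sqrt\Delta\,z\cdot U.$$

For all parameters in $\mathsf S$ we have $z\cdot b(z)\le Ck$ and $|b(z)|^2\le C(k+|z|^4)$.

Suppose that $|z|^2\le yk$ at the start of the window, with $y$ fixed, and stop when $|z|^2$ exceeds $(y+C_4)k$. Under $\mathbb Q$, and since $\Delta\le k^{-2}$, the partial sums of the four terms over the window are at most $Ck$, $O(1)$, $Ck$ and $o(k)$, with probability tending to one. For $C_4$ large, stopping thus has vanishing probability. The $O(1)$ entropy bound of Step 2 transfers this conclusion to the conditioned law.

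We now bound $\sup|Z'_j|$ over the window by its initial value, its integrated drift and its noise. This shows that

$$\bar K'=\frac1k\sum_{j\in B}\sup|Z'_j|$$

is tight. By (20), so is the corresponding average $\bar K$ for the true signal.

*Step 4: the local limit.* Move the origin to time $sh$ and to a uniformly random site of $B$. At each fixed site the suprema of the paths are tight. Hence so are the drifts, and by Step 2 so are the paths in the uniform topology.

Take a subsequential limit in law of both systems, jointly with $\bar K$ and $\bar K'$. It is translation invariant. It consists of solutions $Z$ and $Z'$ of the infinite system on $[-h,h]$, with parameters $\theta$ and $\theta'$. By Step 2, each system has independent standard noises, which are independent of its state at time $-h$.

Fatou's lemma gives $E[\sup_\tau|Z_0|;\bar K<y]\le y$ for every $y$, and likewise for $Z'$. By the Borel–Cantelli lemma, both solutions are tame. By (20) and the ergodic theorem, $Z(0)\in\mathbb X$ almost surely.

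The observations of the two systems still agree:

$$(Z(0),Z(h))+\sigma_y(V_0,V_1)=(Z'(0),Z'(h))+\sigma_y(V'_0,V'_1).$$

By uniqueness of tame solutions, each Gaussian term is independent of the pair to which it is added. Dividing the finite-dimensional characteristic functions shows that the two pairs have the same law.

Thus $T_h^\theta(x,\cdot)=T_h^{\theta'}(x,\cdot)$ for $\rho$-almost every $x$, where $\rho$ is the law of $Z(0)$. By (17), applied on $[-h,0]$, this law satisfies the hypothesis of Lemma 4. Hence $\theta=\theta'$, a contradiction.

For the last claim, condition on $Y_{1:t}$ and on the random numbers of the algorithm. Then $\theta_*$ has law $\mu_t$, and an independent draw from $\hat\mu_k$ provides the required coupling. ∎

## 6. CONCLUSIONS

For the stochastic Lorenz 96 model with noisy observations of all slow variables, tiled NPFs approximate the optimal filter up to the misfit of the closure. The bounds are uniform in time and dimension and hold at every forcing. With a correctly specified linear closure, the filters also recover the parameters.

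The results have limitations. The state errors are averages over a tile. The sample size $e^{Ak^2}$ is independent of $J$ and $t$, but it is far too large to be a practical prescription. Theorem 2 gives no rate, and it does not resolve the posterior on the scale of its shrinking width. Finally, the proof uses the one-dimensional geometry of the ring: the boundary of an arc is much smaller than the square root of its length.
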